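# Sharp Higher-Order Corrections to the Gaussian Limit of Scores for Log-Concave Document Classes and Random Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Gaussian model for the scores of relevant documents rests on a limit theorem of Arampatzis and van Hameren, stated for elliptical distributions in $m$ dimensions with an error of order $1/m$. That order is now known to be optimal for log-concave distributions and random queries. We determine what is gained by correcting the Gaussian with the first $n$ moments of the score, through its Hermite series. For log-concave distributions and $2\le n\le c\sqrt m$, the worst-case error of the density, in root mean square over uniformly random whitened queries, is

$$\Big(\Theta\big(\sqrt{n/m}+n^2/m\big)\Big)^{\lfloor n/2\rfloor+1}.$$

Four moments thus give $m^{-3/2}$, and the best truncation gives $e^{-\Theta(\sqrt m)}$.

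Along the way, we bound all moments of the centered squared length of an isotropic log-concave vector to the optimal order. The proofs use the recently established Kannan–Lovász–Simonovits inequality.

We also return to the original hypotheses, which we show to be insufficient for a Gaussian limit along all dimensions. Outside a set of dimensions of arbitrarily small logarithmic density, they imply the whole expansion, with constants depending on that density and on the growth hypothesis. This holds for every query when the contours are ellipsoids, and in root mean square when they are arbitrary centered convex bodies.

## 1. INTRODUCTION

A filtering system which derives its threshold from a *score distribution* inherits the errors of the model used for that distribution. For relevant documents the usual model is a Gaussian. It is justified by a limit theorem: a score is a linear function of many document weights, and it should become normal as the number $m$ of weights grows.

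A limit theorem of this kind has an *accuracy*, and here the accuracy is of order $1/m$. No better proof can improve it, since documents spread uniformly over a ball already deviate from normality by that much. To do better, one has to change the approximating curve.

The classical change is to add *corrections* for skewness, kurtosis and higher moments. Their theory is well developed for independent summands. The weights of a relevant document are dependent, however, and then it is not evident how much a further moment gains, or when the gains stop.

We answer both questions for *log-concave* classes of documents, in the worst case over the class and on average over the query. We then extend the upper bounds to densities with convex contours and an arbitrary radial profile, in those dimensions where the profile satisfies a regularity condition. The proofs are collected in the appendices.

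## 2. APPROXIMATING SCORE DENSITIES

Let a document $\omega\in\mathbb R^m$ have mean $q'$ and invertible covariance $\Sigma$. The whitened document $X=\Sigma^{-1/2}(\omega-q')$ is *isotropic*, i.e. it has mean zero and identity covariance. For a query $q\ne0$, the standardized score is

$$S_u=\langle X,u\rangle\ ,\qquad u=\Sigma^{1/2}q/|\Sigma^{1/2}q|\ . \tag{1}$$

We denote its density by $p_u$, and the standard normal density by $\varphi$. A *random query* is one for which $u$ is uniform on the unit sphere, and $\|F\|_{\rm rms}=(\mathsf E_u|F(u)|^2)^{1/2}$. For random variables, $\|Y\|_r=(\mathsf E|Y|^r)^{1/r}$. The letters $c,C$ stand for positive universal constants which may change from line to line.

### 2.1 The Elliptical Limit Theorem

A. Arampatzis and A. van Hameren in [1, Theorem 2] have considered densities proportional to $f(|U_m(\omega-q')|^2)$, with invertible matrices $U_m$ and a fixed *generator* $f$. They assume that

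$$\nu_m:=\int_{\mathbb R^m}f(|x|^2)\,dx\le(m!)^\kappa\quad\text{for large } m\ , \tag{2}$$

with some $\kappa\ge0$. They state that the score, normalized with $\alpha_m=(2\pi\nu_{m-2}/\nu_m)^{1/2}$, has a Gaussian limit with corrections of order $1/m$. Their argument for the rate passes through

$$\alpha_{m-2}/\alpha_m=1+O(1/m)\ . \tag{3}$$

We will see in Sec.4.1 that (2) implies neither (3) nor the limit.

For the uniform distribution on a sphere, the rate $1/m$ in total variation is in [11]. Bounds for general spherical distributions are in [22], and sufficient conditions on the generator are in [24].

### 2.2 Random Queries

Without spherical symmetry, some queries must be excluded: a single coordinate of a cube is never close to normal. B. Klartag in [17] has proved that most queries give nearly normal scores under any log-concave distribution. S. Bobkov, G. Chistyakov and F. Götze [5] have reached the rate $(\log m)/m$ under a Poincaré inequality.

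The strongest results we know of are those of X. Hu [15] and Klartag [18]. They give the optimal average rate $C/m$ for all log-concave distributions, the former in the Wasserstein distance, the latter in the Kolmogorov distance and in the $L^2$ distance of densities.

A corrected approximation with error $m^{-3/2}$ is known for independent, identically distributed weights with vanishing third moment and finite fifth moment; see [4] and [6, Theorem 16.2]. For dependent weights, [6] expands the average $L^2$ distance itself.

Our results go beyond this work in three ways.

1. They pass the order $1/m$ by any prescribed power of $m$, for random queries and every log-concave distribution.
2. Their worst-case upper and lower bounds match, up to a constant in the base of the power, uniformly in the number $n\le c\sqrt m$ of moments.
3. Their upper bounds cover all generators satisfying (2), in most dimensions.

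## 3. THE CORRECTED GAUSSIAN LIMIT

Let $h_j(x)=\mathsf E(x+\imath Z_1)^j/\sqrt{j!}$, with $Z_1$ standard normal, be the Hermite polynomials orthonormal with respect to $\varphi$. The *corrected Gaussian* is the truncated Gram–Charlier series

$$p_{u,n}(x)=\varphi(x)\sum_{j=0}^n a_j(u)h_j(x)\ ,\qquad a_j(u)=\mathsf E\,h_j(S_u)\ . \tag{4}$$

It is a signed density determined by the first $n$ moments of the score, and $p_{u,2}=\varphi$. We measure its error by

$$e_n(u)=\|p_u-p_{u,n}\|_{L^1}+\|p_u-p_{u,n}\|_{L^\infty}\ ,$$

and throughout we write

$$k=\lfloor n/2\rfloor+1\ .$$

Our first model is the following.

**ASSUMPTION 1.** *The documents have a log-concave density on $\mathbb R^m$.*

**THEOREM 1.** *Let $2\le n\le c\sqrt m$. Under Assumption 1,*

$$\|e_n\|_{\rm rms}\le\left[C\left(\sqrt{\frac nm}+\frac{n^2}m\right)\right]^{k}. \tag{5}$$

*For each such $m$ and $n$, some log-concave distribution satisfies the reverse inequality with $c$ in place of $C$. Moreover, for each $m\ge16$, some log-concave distribution has $\|e_n\|_{\rm rms}\ge e^{-C\sqrt m}$ for all $n\ge2$. Both lower bounds hold for the $L^1$ part of $e_n$ alone.*

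For $n=2$ we recover the order $1/m$ of [15, 18]. Each further pair of moments gains a factor of order $m^{-1/2}$, as long as $n$ is fixed. The second term in (5) takes over at $n\approx m^{1/3}$. When $n$ is a small multiple of $\sqrt m$, the error is at most $e^{-c\sqrt m}$, and no truncation improves the order of this exponent.

### 3.1 Document Lengths

Our one deep input is the Kannan–Lovász–Simonovits inequality, in the form proved in the preprint of P. Bizeul, B. Klartag and J. Lehec [3, Theorem 1.1], which builds on a criterion of Song and Zhang. There is a universal $C_P$ such that

$$\operatorname{Var}F(X)\le C_P\,\mathsf E|\nabla F(X)|^2 \tag{6}$$

for every isotropic log-concave $X$ and every locally Lipschitz, square-integrable $F$.

The usual consequence of (6) is $\||X|^2-m\|_r\le C(r\sqrt m+r^2)$. This would give only $n/\sqrt m$ inside the brackets of (5). In App.A we prove the stronger estimate that we need.

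**THEOREM 2.** *For every isotropic log-concave $X$ in $\mathbb R^m$ and every $r\ge1$,*

$$\big\||X|^2-m\big\|_r\le C\big(\sqrt{rm}+r^2\big)\ . \tag{7}$$

Both terms are necessary, as a Gaussian vector and a vector with one exponential coordinate show. The case $r=2$ is the thin-shell theorem [19, 7], and the range $r\ge\sqrt m$ follows from Paouris' inequality [23]. Earlier estimates for the intermediate range are in [14]. We are not aware of an earlier proof of (7) for all $r$.

## 4. ARBITRARY GENERATORS

The densities of [1] need not be log-concave. We now allow all their generators, and replace the ellipsoid by any convex body.

**ASSUMPTION 2.** *The documents have a density proportional to $f(\|\omega-q'\|_K^2)$. Here $\|\cdot\|_K$ is the gauge of a convex body $K\subset\mathbb R^m$ with centroid $0$, and $f\ge0$ satisfies*

$$0<I_j:=\int_0^\infty s^{j-1}f(s^2)\,ds<\infty\qquad(j=1,2,\dots)\ .$$

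For $B\ge1$, we call the dimension $m$ *$B$-regular* if

$$\frac{I_{m+t}\,I_{m-t}}{I_m^2}\le e^{Bt^2/m}\qquad(t=1,\dots,\lfloor m/2\rfloor)\ . \tag{8}$$

This property depends on $f$ but not on $K$.

**THEOREM 3.** *Suppose that Assumption 2 holds.*

*(a) If $m$ is $B$-regular, $1\le B\le\sqrt m$ and $2\le n\le c\sqrt m$, then*

$$\|e_n\|_{\rm rms}\le\left[C\left(\sqrt{\frac{Bn}m}+\frac{n^2}m\right)\right]^{k}. \tag{9}$$

*If $K$ is an ellipsoid, the same bound holds for $e_n(u)$ for every query.*

*(b) If $f$ satisfies (2), then for every $B\ge1$*

$$\limsup_{M\to\infty}\frac1{\log M}\sum_{\substack{m\le M\\ m\text{ not }B\text{-regular}}}\frac1m\ \le\ \frac{C(1+\kappa)}B\ .$$

*(c) If $f$ satisfies (3), then there is a $B$ for which all dimensions are $B$-regular.*

Since $\nu_m=2\pi^{m/2}I_m/\Gamma(m/2)$, we have

$$\alpha_m^2=(m-2)I_{m-2}/I_m\ . \tag{10}$$

The normalized score of [1] therefore has variance $\frac{m-2}m I_{m-2}I_{m+2}/I_m^2$, which is $1+O(B/m)$ under the hypotheses of (a). By the case $n=2$, its density is then within $CB/m$ of $\varphi$ in both norms. In particular, whenever (3) is valid, Theorem 3 contains the conclusion of [1] as its lowest order.

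### 4.1 The Need for Exceptional Dimensions

Take $U_m=I$, $q'=0$, and the smooth decreasing generator

$$f(s^2)=\sum_{j\ge0}2^{-2^j}\exp\Big(-\frac{s^2}{2\cdot4^j}\Big)\ .$$

Using $l^m\le2^mm!\,e^{l/2}$, we get

$$(2\pi)^{-m/2}\nu_m=\sum_j2^{jm-2^j}\le\sum_{l\ge1}l^m2^{-l}\le5\cdot2^mm!\ ,$$

so (2) holds with $\kappa=2$.

For a unit query, the score is a mixture of the laws $N(0,4^j)$, with weights satisfying $w_{j+1}/w_j=2^{m-2^j}$. At $m=2^J$, this ratio is at least $2^{m/2}$ for $j<J$, equal to $1$ for $j=J$, and at most $2^{-m}$ for $j>J$. Hence the score divided by $2^J$ converges to $\frac12N(0,1)+\frac12N(0,4)$. By convergence of types, no affine normalization gives a normal limit along these dimensions.

## 5. CONSEQUENCES FOR THRESHOLDING

We state two consequences, under Assumption 1 and for $2\le n\le c\sqrt m$.

### 5.1 Recall at a Threshold

Let $\Phi$ be the standard normal distribution function. Integrating (4), the fraction of relevant documents above a standardized threshold $x$ equals

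$$1-\Phi(x)+\varphi(x)\sum_{j=3}^n\frac{a_j(u)}{\sqrt j}\,h_{j-1}(x)$$

up to an error of at most $e_n(u)$, simultaneously for all $x$.

By Chebyshev's inequality and a union bound, there is a set of queries of probability at least $1-\varepsilon$ on which $e_n(u)$ is at most $2^k\varepsilon^{-1/2}$ times the right side of (5), for all admissible $n$ at once.

### 5.2 The Tails

Far from the mean, the relative error matters more than the absolute one. Relative bounds for the uncorrected Gaussian go back to [25, 13]. In App.C we show that, for $|x|\le cm^{1/4}$,

$$\left\|\frac{p_u(x)-p_{u,n}(x)}{\varphi(x)}\right\|_{\rm rms}\le C(n)\left(\frac{1+x^2}{\sqrt m}\right)^{k}, \tag{11}$$

where $C(n)$ depends only on $n$.

## 6. CONCLUSIONS

For log-concave document classes and random queries, we have determined the worst-case accuracy of the Gaussian corrected with up to $c\sqrt m$ moments. The familiar rate $1/m$ is the first member of a sequence which continues with $m^{-3/2},m^{-2},\dots$ and ends at $e^{-\Theta(\sqrt m)}$.

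For a fixed generator, the growth condition (2) does not guarantee a limit along all dimensions. In most dimensions it does guarantee the whole expansion, for every query if the contours are ellipsoids and for random queries otherwise.

Our bounds use the exact moments of the score. We have not studied the cost of estimating them from relevance judgments.

## APPENDIX

## A. CONCENTRATION OF THE LENGTH

We prove Theorem 2 by transporting the law $\mu$ of $X$ onto a rare event. The entropy computation (15) follows [8]. Transport maps have been used to compare second moments in [12]. The matrix field $\nabla w$ below is a truncated version of the Stein kernel of [10].

By the approximation in [3, Sec.2], under which moments converge, we may assume that $\mu=e^{-V}dx$, with $V$ smooth and $\nabla^2V$ between two positive multiples of the identity. We use three known consequences of (6) and convexity.

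- If $\mu(A)\ge\frac12$, then $\mu\{d(\cdot,A)>s\}\le Ce^{-cs}$ [2].
- The quadratic transport distance satisfies $W_2^2(g\mu,\mu)\le2C_P\operatorname{Var}_\mu g$ for every probability density $g$ with respect to $\mu$ [20].
- The semigroup $P_t$ generated by $\mathcal LF=e^V\operatorname{div}(e^{-V}\nabla F)$ does not increase Lipschitz constants. It contracts mean-zero functions in $L^2(\mu)$ by the factor $e^{-t/C_P}$ [2].

Let $D\ge1$, and let $\mu'=g\mu$ be a probability measure with $g$ smooth and $0<g\le e^D$. We will show that

$$\Big|\int|x|^2d\mu'-m\Big|\le C\big(\sqrt{Dm}+D^2\big)\ . \tag{12}$$

**The transport cost.** We first claim that

$$W_2^2(\mu',\mu)\le CD^2\ . \tag{13}$$

For bounded Lipschitz $\psi$ and $i=1,2$, put $\psi_i(x)=\inf_y\{\psi(y)+i|x-y|^2\}$. Then $\psi_1(x)\le\psi_2(z)+2|x-z|^2$ for all $z$. If $M$ is a $\mu$-median of $\psi_2$ and $A=\{\psi_2\le M\}$, it follows that

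$$\psi_1\le M+2d(\cdot,A)^2\ .$$

Let $\mu''$ be $\mu$ conditioned on $\{\psi_2\ge M\}$. Its density with respect to $\mu$ has variance at most $1$, so

$$M\le\int\psi_2\,d\mu''\le\int\psi\,d\mu+2W_2^2(\mu'',\mu)\le\int\psi\,d\mu+4C_P\ .$$

Furthermore, $\mu'\{d(\cdot,A)>s\}\le\min(1,Ce^{D-cs})$, whence $\int d(\cdot,A)^2d\mu'\le CD^2$. Thus $\int\psi_1d\mu'-\int\psi\,d\mu\le CD^2$, and Kantorovich duality gives (13).

**The derivative of the map.** Let $x\mapsto x+v(x)$ be the Brenier map from $\mu$ to $\mu'$. Both densities are smooth and positive on $\mathbb R^m$, so the map is $C^1$ by Caffarelli's theory (see [9]). The matrix $\nabla v$ is symmetric, with eigenvalues $\ell_i>-1$. We have

$$\int|x|^2d\mu'-m=2\int\langle x,v\rangle\,d\mu+\int|v|^2d\mu\ ,\qquad\int|v|^2d\mu\le CD^2\ . \tag{14}$$

Since $v,\nabla V\in L^2(\mu)$ and $\operatorname{div}v\ge-m$, integration by parts with increasing cutoffs gives $\int\operatorname{div}v\,d\mu=\int\langle\nabla V,v\rangle\,d\mu<\infty$. As $I+\nabla v$ is positive, $\nabla v\in L^1(\mu)$.

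The change of variables formula and the convexity of $V$ give

$$\begin{aligned}D\ge\log g(x+v)&=V(x+v)-V(x)-\log\det(I+\nabla v)\\&\ge\langle\nabla V,v\rangle-\log\det(I+\nabla v)\ .\end{aligned}$$

Integrating, we obtain

$$D\ge\int\sum_i\big(\ell_i-\log(1+\ell_i)\big)\,d\mu\ge\frac14\int\sum_i\min(\ell_i^2,|\ell_i|)\,d\mu\ . \tag{15}$$

Split $\nabla v=N_1+N_2$ according to whether $\ell_i\le1$ or $\ell_i>1$. Then $N_2\ge0$, and

$$\int\|N_1\|_{\rm HS}^2\,d\mu\le4D\ ,\qquad\int\operatorname{tr}N_2\,d\mu\le4D\ .$$

**The linear term.** Put $t_0=C_PD$ and $w=\int_0^{t_0}P_tx\,dt$, with $P_t$ acting on each coordinate. Then $-\mathcal Lw=x-P_{t_0}x$. Each $\langle w,e\rangle$ with $|e|=1$ is $t_0$-Lipschitz, so $\|\nabla w\|_{\rm op}\le t_0$. By (6),

$$\int\|\nabla w\|_{\rm HS}^2\,d\mu\le C_P\int|\mathcal Lw|^2d\mu\le C_Pm\ .$$

Because $\nabla w$ is bounded, $\nabla v\in L^1(\mu)$ and $v,\mathcal Lw\in L^2(\mu)$, we may integrate by parts:

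$$\int\langle x,v\rangle\,d\mu=\int\langle\nabla w,N_1\rangle\,d\mu+\int\langle\nabla w,N_2\rangle\,d\mu+\int\langle P_{t_0}x,v\rangle\,d\mu\ .$$

The three terms are bounded in modulus by $2\sqrt{C_PmD}$, by $4C_PD^2$, and by $CDe^{-D}\sqrt m$. With (14), this proves (12).

By approximation, (12) extends to $\mu$ conditioned on any set of measure at least $e^{-D}$. Applying it to the sets $\{\pm(|x|^2-m)>s\}$, we find

$$\mathsf P\Big(\big||X|^2-m\big|>C(\sqrt{Dm}+D^2)\Big)\le2e^{-D}\qquad(D\ge1)\ .$$

Integration of this tail bound gives (7). ∎

## B. MOMENT CONDITIONS

The requirement $2\le n\le c\sqrt m$ allows us to take $m$ larger than any given universal constant. Put $B=1$ under Assumption 1, and define

$$\Delta_r=\sqrt{Brm}+r^2\ ,\qquad\eta_r=\Delta_r/m\ .$$

Tensors carry the Hilbert–Schmidt norm, and $Q(x)=\langle Q,x^{\otimes r}\rangle$. Let $\lambda_r(X)$ be the operator norm of the matrix $\mathsf E[X^{\otimes r}(X^{\otimes r})^T]$, with $\lambda_0=1$. Then, for any tensor $Q$ of order $r$ and any complex random variable $F$,

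$$\mathsf E|Q(X)|^2\le\lambda_r\|Q\|^2\ ,\qquad\|\mathsf E[FX^{\otimes r}]\|^2\le\lambda_r\,\mathsf E|F|^2\ . \tag{16}$$

**LEMMA 1.** *Let $X'$ be an independent copy of $X$. Under Assumption 1, or under the hypotheses of Theorem 3(a), we have for large $m$ and all integers $1\le r\le\sqrt m$*

$$\big\||X|^2-m\big\|_r+\big\|\langle X,X'\rangle\big\|_r\le C\Delta_r\ , \tag{17}$$

$$\lambda_r(X)\le(C\Delta_r)^{2\lfloor r/2\rfloor}\ , \tag{18}$$

$$\mathsf E|X-X'|^{-6}\le Cm^{-3}\ . \tag{19}$$

### B.1 Log-Concave Classes

The vectors $(X\pm X')/\sqrt2$ are isotropic and log-concave. So Theorem 2 and polarization give (17), for all $r$.

The matrix defining $\lambda_r$ has squared Hilbert–Schmidt norm $\mathsf E\langle X,X'\rangle^{2r}$. Hence $\lambda_r\le(C\Delta_r)^r$, which is (18) for even $r$. Also $\lambda_1=1$.

For odd $r\ge3$, one factor $\Delta_r$ has to be saved. Let

$$M_r=\mathsf EX^{\otimes r}\ ,\qquad b_r=\sup_{|e|=1}\|M_r(e,\cdot)\|^2\ ,$$

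so that $\|M_r\|^2\le mb_r$ and $b_1=0$. For a symmetric unit tensor $Q$ of order $r-1$ and a unit vector $e$, two applications of (6) give

$$\big(\mathsf E\langle X,e\rangle Q(X)\big)^2\le\operatorname{Var}Q(X)\le C|\mathsf E\nabla Q(X)|^2+Cr^4\lambda_{r-3}\ .$$

For a unit vector $z$, we have $\langle\mathsf E\nabla Q(X),z\rangle=(r-1)\langle Q,\operatorname{Sym}(z\otimes M_{r-2})\rangle$, and

$$\|\operatorname{Sym}(z\otimes M_{r-2})\|^2=\frac{\|M_{r-2}\|^2}{r-1}+\frac{r-2}{r-1}\|M_{r-2}(z,\cdot)\|^2\ .$$

Therefore $|\mathsf E\nabla Q(X)|^2\le(rm+r^2)b_{r-2}$. Since $r-3$ is even, we arrive at

$$b_r\le C\Delta_r^2\,b_{r-2}+Cr^4(C\Delta_r)^{r-3}\ .$$

By induction, $b_r\le C^r\Delta_r^{r-3}$ with a larger constant. One more application of (6) gives $\lambda_r\le mb_r+Cr^2\lambda_{r-1}$. As $m\le\Delta_r^2$, this proves (18).

For (19), take $N=\lfloor m/8\rfloor$ disjoint blocks of eight coordinates. Each block $X_b$ is isotropic and log-concave, so its density is at most $C$ [21, Theorem 5.14]. Hence $\mathsf E|X_b-y_b|^{-6}\le C$ for all $y$. By Jensen's inequality,

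$$\mathsf E|X-y|^{-6}\le N^{-4}\sum_b\mathsf E|X_b-y_b|^{-6}\le Cm^{-3}\ . \tag{20}$$

Conditioning on $X'$ gives (19).

### B.2 Convex Contours

After a linear map, the uniform vector $X_0$ on $K$ is isotropic. Polar integration gives

$$X_0=U^{1/m}Y\ ,\qquad X=\rho Y\ ,$$

with $U,Y,\rho$ independent. Here $U$ is uniform on $[0,1]$, and $Y$ follows the cone measure on $\partial K$. The variable $\rho$ is a multiple of a variable $R$ with density $s^{m-1}f(s^2)/I_m$, scaled so that $\mathsf E\rho^2=\mathsf EU^{2/m}=m/(m+2)$.

Let $L=\log R-\mathsf E\log R$. The left side of (8) equals $\mathsf Ee^{tL}\,\mathsf Ee^{-tL}$, and both factors are at least $1$. So each is at most $e^{Bt^2/m}$. The case $t=2$ shows that the constant $\log\rho-L$ has modulus at most $CB/m$.

Write $X=\tau X_0$, with $\tau=\rho U^{-1/m}$. For integers $1\le t\le m/2$ we have $\mathsf EU^{-t/m}\le2$, and so

$$\mathsf Ee^{t|\log\tau|}\le4e^{CBt^2/m}\ .$$

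For integers $r\le4\sqrt m$, the choices $t=\lceil\sqrt{rm/B}\,\rceil$ and $t=r$ give

$$\|\log\tau\|_r\le C\sqrt{Br/m}\ ,\qquad\big\|e^{|\log\tau|}\big\|_r\le C\ . \tag{21}$$

The same bounds hold for $\rho$.

Now $\langle X,X'\rangle=\tau\tau'\langle X_0,X_0'\rangle$, and

$$\big||X|^2-m\big|\le2|\log\tau|\,e^{2|\log\tau|}|X_0|^2+\big||X_0|^2-m\big|\ .$$

Hölder's inequality with exponent $4r$, together with (21) and App.B.1 for $X_0$, gives (17).

By homogeneity,

$$\lambda_r(X)=\lambda_r(X_0)\,\frac{\mathsf E\rho^{2r}}{\mathsf EU^{2r/m}}\le C^r\lambda_r(X_0)\ .$$

Since $\lambda_1(X)=1$, this gives (18).

An isotropic convex body lies in the ball of radius $m+1$ [16]. For a block of eight coordinates and $0<s\le1$, therefore,

$$\mathsf P(|Y_b-y_b|\le s)\ \mathsf P\Big(1-U^{1/m}\le\frac s{m+1}\Big)\le\mathsf P(|X_{0,b}-y_b|\le2s)\le Cs^8\ .$$

The second factor on the left is at least $cs$, so the first is at most $Cs^7$. Hence $\mathsf E|Y_b-y_b|^{-6}\le C$, and (20) holds for $Y$. Conditioning on $\rho$ and $X'$, and using $\mathsf E\rho^{-6}\le C$, we obtain (19). ∎

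## C. THE UPPER BOUNDS

We deduce (5) and (9) from Lemma 1. The device of writing a spherical mean square with two independent copies of $X$ is taken from [6, 15, 18]. Note that (17) implies $\||X|^2\|_r\le Cm$ for $r\le\sqrt m$.

**LEMMA 2.** *Under (17) and (18), we have $\|a_j\|_{\rm rms}\le(C_1\eta_j)^{\lceil j/2\rceil}$ for $1\le j\le\sqrt m$, with $C_1$ universal.*

*Proof.* Let $Z$ be an independent standard Gaussian vector, let $W=X+\imath Z$, and extend $\langle\cdot,\cdot\rangle$ bilinearly. Then $\sqrt{j!}\,a_j(u)=\mathsf E\langle W,u\rangle^j$. The variable

$$N=\langle W,W\rangle=|X|^2-|Z|^2+2\imath\langle X,Z\rangle$$

satisfies $\|N\|_j\le C\Delta_j$, by (17) for $X$ and $Z$ and by $\|\langle X,Z\rangle\|_j\le\sqrt j\,\||X|\|_j$.

For $l\le j$, the tensor $W^{\otimes l}$ is a sum of $2^l$ terms, each a permutation of some $X^{\otimes i}\otimes(\imath Z)^{\otimes(l-i)}$. By independence, the second-moment matrix of such a term has norm $\lambda_i(X)\lambda_{l-i}(Z)$. So (18), used as in (16), gives

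$$\|\mathsf E[FW^{\otimes l}]\|^2\le4^l(C\Delta_j)^{2\lfloor l/2\rfloor}\,\mathsf E|F|^2\ . \tag{22}$$

With an independent copy $W'$, we have $j!\,\|a_j\|_{\rm rms}^2=\mathsf E\,\mathsf E_u\langle W,u\rangle^j\langle W',u\rangle^j$. By Wick's formula, the spherical average is a sum over $(2j-1)!!\le2^jj!$ pairings, divided by $m(m+2)\cdots(m+2j-2)\ge m^j$.

A pairing with $l$ mixed pairs has $l\equiv j\pmod 2$. By (22), its contribution satisfies

$$\Big|\mathsf E\big[\langle W,W'\rangle^l(NN')^{(j-l)/2}\big]\Big|\le\big\|\mathsf E[N^{(j-l)/2}W^{\otimes l}]\big\|^2\le4^j(C\Delta_j)^{2\lfloor j/2\rfloor}\ .$$

Thus $\|a_j\|_{\rm rms}^2\le C^j\Delta_j^{2\lfloor j/2\rfloor}m^{-j}$. For even $j$ this is $C^j\eta_j^j$. For odd $j$ it is $C^j\eta_j^{j-1}/m\le C^j\eta_j^{j+1}$. ∎

Let $J=\lfloor c_1\sqrt m\rfloor$, where $c_1$ is any sufficiently small universal constant. Since $\eta_J\le\sqrt{c_1}+c_1^2$, we may suppose that

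$$C_1\eta_J\le\tfrac1{16}\ ,\qquad\mathsf P\big(|X-X'|^2<m\big)\le(C\eta_J)^J\le e^{-J}\ . \tag{23}$$

The second estimate is Markov's inequality for $|X-X'|^2-2m$, with (17). Lemma 2 now gives

$$\sum_{j<J}2^{j/2}\|a_j\|_{\rm rms}\le C\ . \tag{24}$$

**LEMMA 3.** *Under (17)–(19), we have $\|e_{J-1}\|_{\rm rms}\le Ce^{-c\sqrt m}$.*

*Proof.* The two Fourier transforms are

$$\hat p_u(t)=e^{-t^2/2}\,\mathsf Ee^{\imath t(S_u+\imath Z_1)}\ ,\qquad\hat p_{u,J-1}(t)=e^{-t^2/2}\sum_{j<J}\frac{(\imath t)^j}{j!}\,\mathsf E(S_u+\imath Z_1)^j\ .$$

We use $|e^z-\sum_{j<J}z^j/j!|\le|z|^Je^{|\operatorname{Re}z|}/J!$, the Cauchy–Schwarz inequality, and

$$\mathsf E_u\mathsf ES_u^{2J}\le(2J-1)!!\ m^{-J}\,\mathsf E|X|^{2J}\le(CJ)^J\ .$$

These give

$$\|\hat p_u(t)-\hat p_{u,J-1}(t)\|_{\rm rms}\le e^{t^2/2}\big(C|t|/\sqrt J\big)^J\ .$$

For $|t|\le T:=c_2\sqrt J$, with $c_2$ small, the right side is at most $e^{-J}$.

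For $|t|>T$ we bound the two transforms separately. From $t^{2j}/j!\le2^je^{t^2/2}$ and (24), we get $\|\hat p_{u,J-1}(t)\|_{\rm rms}\le Ce^{-t^2/4}$.

To treat $\hat p_u$, write a Gaussian vector of covariance $I/m$ as $\ell u$, with the length $\ell$ independent of $u$. Then $\mathsf P(\ell\le2)\ge\frac34$. With $\delta=|X-X'|/\sqrt m$, we have

$$\mathsf E_{\ell,u}|\hat p_u(s\ell)|^2=\mathsf Ee^{-s^2\delta^2/2}\ .$$

Substituting $t=s\ell$ on the event $\ell\le2$, we find

$$\mathsf E_u\int_{|t|>T}t^2|\hat p_u(t)|^2dt\le C\,\mathsf E\int_{|s|>T/2}s^2e^{-s^2\delta^2/2}ds\le C\,\mathsf E\big[\delta^{-3}e^{-T^2\delta^2/16}\big]\ .$$

By (19) and (23), the last expression is at most

$$Ce^{-T^2/16}+C\big(\mathsf E\delta^{-6}\ \mathsf P(\delta<1)\big)^{1/2}\le Ce^{-cJ}\ .$$

The Cauchy–Schwarz inequality then gives $\|\int_{|t|>T}|\hat p_u|\,dt\|_{\rm rms}\le Ce^{-cJ}$. In particular, $p_u$ has a continuous version for almost every $u$.

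Fourier inversion and Minkowski's inequality now bound the root mean square of $\|p_u-p_{u,J-1}\|_{L^\infty}$ by $\varepsilon=Ce^{-cJ}$.

Finally, $\int|x|p_u\le1$ and $\int|x||h_j|\varphi\le1$. Splitting the line at $|x|=A$ and using (24), the root mean square of the $L^1$ error is at most $2A\varepsilon+C/A$. We take $A=\varepsilon^{-1/2}$. ∎

**Proof of (5) and (9).** Choose $c$ in the theorems so small that $n<J$. The functions $\varphi h_j$ have $L^1$ norm at most $1$. By Fourier inversion, they also have supremum norm at most $1$. Hence

$$\|e_n\|_{\rm rms}\le2\sum_{n<j<J}(C_1\eta_j)^{\lceil j/2\rceil}+Ce^{-c\sqrt m}\ .$$

For $j>n\ge k$ we have $\lceil j/2\rceil\ge k$, $\eta_j\le(j/k)^2\eta_n$ and $(j/k)^{2k}\le4^ke^j$. By (23), the $j$th term is therefore at most

$$(C_1\eta_j)^k\,16^{k-j/2}\le(C\eta_n)^k(e/4)^j\ ,$$

which is summable. Also $e^{-c\sqrt m}\le(2k/(c\sqrt m))^{2k}\le(C\eta_n)^k$. This proves both bounds.

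If $K$ is an ellipsoid, then $X$ is spherically symmetric. So $e_n(u)$ does not depend on $u$, and (9) holds for every query. ∎

**Proof of (11).** Here $B=1$, so $\eta_j\le2j/\sqrt m$ for $j\le\sqrt m$. The definition of $h_j$ gives $|h_j(x)|\le(C(1+x^2/j))^{j/2}$. By Lemma 2,

$$\|a_j\|_{\rm rms}\,|h_j(x)|\le\big(C(j+x^2)/\sqrt m\big)^{\lceil j/2\rceil}\ .$$

If $c_1$ and $c$ are small, the base is at most $\frac14$ for $j<J$ and $|x|\le cm^{1/4}$. For $j>n$, the right side is then at most $\big(Cj(1+x^2)/\sqrt m\big)^k4^{k-j/2}$, and we sum over $j$. By Lemma 3, the remainder contributes at most $Ce^{-c\sqrt m}/\varphi(x)$. This is exponentially small in $\sqrt m$ once the constant in the range of $x$ is small enough. ∎

## D. THE LOWER BOUNDS

Let $\mathcal R_u(t)$ be $G_u(t)=e^{t^2/2}\hat p_u(t)$ minus its Taylor polynomial of degree $n$ at $0$. For real $t$,

$$\|p_u-p_{u,n}\|_{L^1}\ge e^{-t^2/2}|\mathcal R_u(t)|\ . \tag{25}$$

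Let $m\ge16$. The density of $u_1$ is proportional to $(1-z^2)^{(m-3)/2}$, with a normalizing factor of order $\sqrt m$. Consequently,

$$\mathsf P(u_1^2\ge s/m)\ge e^{-Cs}\quad(1\le s\le m/4)\ ,\qquad\mathsf P(|u_1|\le s/\sqrt m)\ge cs\quad(0<s\le1)\ . \tag{26}$$

We give one example for each term in (5). In both, $Z$ is a standard Gaussian vector in $\mathbb R^{m-1}$, independent of $\xi$.

### D.1 One Exponential Coordinate

Let $X=(\xi,Z)$, with $\xi$ a symmetric exponential variable of variance $1$. With $y=t^2u_1^2/2$, we have $G_u(t)=e^y/(1+y)$. Comparing coefficients,

$$(1+y)\mathcal R_u(t)=(-y)^k\sum_{i=0}^k\frac{(-1)^i}{i!}+\sum_{i>k}\frac{y^i}{i!}\ .$$

For $k\ge2$, the alternating sum is at least $\frac13$, while $\sum_{i>k}1/i!\le e-\frac52$. Hence $|\mathcal R_u(t)|\ge y^k/20$ for $0<y\le1$.

Suppose $k\le\sqrt m$ and $u_1^2\ge k/m$. Choose $t$ with $y=k^2/m$, so that $t^2\le2k$. Then (25) and (26) give the lower bound $(ck^2/m)^k$ in root mean square.

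For arbitrary $k\ge2$ and $u_1^2\ge m^{-1/2}$, choose $y=1$ instead, so that $t^2\le2\sqrt m$. This gives the lower bound $e^{-C\sqrt m}$ for all $n\ge2$.

### D.2 A Skewed Common Scale

Let $\xi$ be $|Z_1|$, standardized to mean $0$ and variance $1$. Define

$$X=(\xi,\sqrt s\,Z)\ ,\qquad s=1+\frac{\xi}{2\sqrt m}\ .$$

This vector is isotropic, and $s\ge0.8$. On a half-space, its negative log-density at $(\xi,y)$ is

$$V_0(\xi)+\frac{m-1}2\log s+\frac{|y|^2}{2s}\ ,\qquad V_0''=1-\frac2\pi\ .$$

The last term is jointly convex. The second derivative of the middle term is at least $-1/(8s^2)\ge-\frac14$. So $X$ is log-concave.

We need two facts about the moments of $\xi$, for integers $i\ge2$:

$$\mathsf E\xi^i\ge c\,\mathsf E|\xi|^i\ ,\qquad\mathsf E|\xi|^{i+1}\le C\sqrt i\ \mathsf E|\xi|^i\ . \tag{27}$$

The density $g$ of $\xi$ decreases on its support $[-b,\infty)$. So $g(x)-g(-x)$ has the sign of $x-b$ for $x>0$, $x\ne b$. Since $\mathsf E\xi=0$, for odd $i\ge3$ we get

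$$\mathsf E\xi^i=\int_0^\infty x\,(x^{i-1}-b^{i-1})\big(g(x)-g(-x)\big)\,dx>0\ .$$

Also $\mathsf E\xi^i/\mathsf E|\xi|^i\to1$, because $\xi$ is bounded below and unbounded above. This proves the first fact. For the second, log-convexity bounds the ratio of successive absolute moments by $(\mathsf E|\xi|^{2i}/\mathsf E|\xi|^i)^{1/i}$, and $c\sqrt i\le\|\xi\|_i\le C\sqrt i$.

With $z=u_1$, conditioning on $\xi$ gives

$$G_u(t)=e^{t^2z^2/2}\ \mathsf E\exp\Big[\xi\Big(\imath tz-\frac{t^2(1-z^2)}{4\sqrt m}\Big)\Big]\ .$$

This is an entire function of $(t,z)$. It is bounded by $C^k$ on the polydisc $|t|\le(km)^{1/4}$, $|z|\le m^{-1/2}$.

Let $F(z)=\frac12\big(\mathcal R_u(\sqrt k)+\mathcal R_u(-\sqrt k)\big)$. It contains only the powers $t^{2i}$ of $G_u$ with $i\ge k$. Cauchy's estimates therefore give

$$|F(z)|\le\big(C\sqrt{k/m}\big)^k\qquad(|z|\le m^{-1/2})\ . \tag{28}$$

At $z=0$, with $\gamma=k/(4\sqrt m)$,

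$$F(0)=\sum_{i\ge k}\frac{(-\gamma)^i}{i!}\,\mathsf E\xi^i\ .$$

If $k\le c\sqrt m$ with $c$ small, then by (27) the later terms add up to at most half the modulus of the first. Hence

$$|F(0)|\ge\frac{\gamma^k\,\mathsf E\xi^k}{2\,k!}\ge\big(c\sqrt{k/m}\big)^k\ .$$

By (28) and the Schwarz lemma, $|F(z)|\ge\frac12|F(0)|$ for $|z|\le c^km^{-1/2}$, with a smaller $c$. By (26), these queries have probability at least $c^{k+1}$. Using (25) at $t=\pm\sqrt k$, we obtain the lower bound $(c\sqrt{k/m})^k$ in root mean square.

Since $k\le n\le2k$, the larger of the bounds from the two examples reverses (5). This completes the proof of Theorem 1. ∎

## E. COUNTING THE REGULAR DIMENSIONS

For $j\ge2$, put $\beta_j=\log(I_{j+1}I_{j-1}/I_j^2)$. By the Cauchy–Schwarz inequality, $\beta_j\ge0$. Summing second differences gives

$$\log\frac{I_{m+t}I_{m-t}}{I_m^2}=\sum_{|i|<t}(t-|i|)\beta_{m+i}\le t\sum_{|i|<t}\beta_{m+i}\ . \tag{29}$$

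**Proof of Theorem 3(c).** By (10),

$$\frac{\alpha_{m-2}^2}{\alpha_m^2}=\frac{m-4}{m-2}\exp(\beta_{m-3}+2\beta_{m-2}+\beta_{m-1})\ .$$

So (3) implies $\beta_j=O(1/j)$. Then (29) gives (8) for all $m$, with a single $B$. ∎

**Proof of Theorem 3(b).** From (2) we have $\log I_j\le(\kappa+\frac12)j\log j+O(j)$. The ratios $I_{j+1}/I_j$ are nondecreasing. Hence $\log I_j\ge-O(j)$, and

$$\sum_{j=2}^N\beta_j=\log\frac{I_{N+1}}{I_N}-\log\frac{I_2}{I_1}\le\frac1N\log\frac{I_{2N}}{I_N}+O(1)\le(2\kappa+1)\log N+O(1)\ . \tag{30}$$

The $O$-terms depend on $f$.

Suppose that $m\in[2^l,2^{l+1})$, with $l\ge2$, is not $B$-regular. By (29), the average of $\beta$ over some interval centered at $m$ exceeds $B/(2m)\ge B2^{-l-2}$. This interval lies in $[2^{l-1},2^{l+2})$. The weak-type Hardy–Littlewood maximal inequality on $\mathbb Z$ bounds the number of such $m$ by

$$\frac{C2^l}B\sum_{2^{l-1}\le j<2^{l+2}}\beta_j\ .$$

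We divide by $2^l$ and sum over $2^l\le M$. Each index $j$ occurs at most three times, so

$$\sum_{\substack{m\le M\\ m\text{ not }B\text{-regular}}}\frac1m\le2+\frac CB\sum_{j=2}^{4M}\beta_j\ .$$

Together with (30), this proves (b). ∎
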